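# Clique Bounds on Wireless Throughput Are Tight to a Constant Factor When Power Levels Are Few or Conflicts Are Small

Claude

*Autonomous unpublished manuscript*

**Abstract**—Karnik, Iyer and Rosenberg bounded the max-min throughput of a scheduled wireless network from above using the cliques of an extended conflict graph. They showed that a fraction $\kappa$ of the bound is achievable, where $\kappa$ depends on the graph. We consider the SINR model with isotropic path loss of exponent $\eta$ and thresholds of at least 1, and remove the dependence on the graph in two cases. (i) If the nodes lie in the plane, $\eta>2$, and the transmit powers fall in $q$ ranges of ratio 2, one can take $\kappa=\kappa_0(\eta)/q$. (ii) In any metric space and for arbitrary powers, if every minimal set of interferers that disrupts a link has at most $r$ members, one can take $\kappa=2^{-17\eta}/(24r)$. Thus $\kappa$ depends only on $\eta$ for planar networks with a common power and $\eta>2$, and for all networks whose conflicts are pairwise. Whether this remains true when $q$ and $r$ are both unbounded is left open.

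**Index Terms**—Capacity, clique constraints, conflict graphs, fixed wireless networks, SINR model.

## I. INTRODUCTION

Links that conflict pairwise must share the available airtime. This observation gives the clique bound on throughput, which turns the joint choice of routes and schedules into a routing problem. Under the physical model, however, a link may also fail because of many weak interferers, none of which conflicts with it alone. Karnik, Iyer and Rosenberg [1] handled this by giving each link several copies in an *extended conflict graph* $G$. Their main result [1, Propositions 3.5–3.7] is

$$\frac{\kappa}{\omega^*}\le\lambda^*\le\frac1{\omega^*},\tag{1}$$

where $\lambda^*$ is the max-min throughput and $\omega^*$ is the least value, over all routings, of the largest clique load. Their factor $\kappa$ depends on $G$. It is specified for perfect graphs and unit disk graphs, but not for the graphs that the physical model produces. This raises two questions.

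- Q1. Under cumulative interference, can $\kappa$ be chosen independently of the size and layout of the network?
- Q2. Can it be so chosen when the transmit powers are arbitrary?

Our contributions are as follows.

C1. We answer Q1 affirmatively for planar networks with path loss exponent $\eta>2$ and a bounded number of power levels. The thresholds (at least 1), the noise and the link lengths are unrestricted.

C2. We answer Q2 affirmatively, in every metric space, when the minimal disrupting sets have bounded size. This includes the case of a single conflict graph, for which [1, Proposition 3.5] is stated.

C3. We show that C1 cannot be obtained by scheduling independent sets of $G$, as is done in [1]. Even with a common power, the factor obtainable in that way can be arbitrarily small.

Section II discusses earlier work. Section III gives the model and the results, Section IV their practical scope, and Section V concludes. The proofs are in Section VI.

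## II. RELATED WORK

Clique bounds on multihop throughput appear in [2]. The worst-case gap between the clique constraints of a graph and its schedulable loads is the imperfection ratio of Gerke and McDiarmid [3]. Their bound of 2.155 for unit disk graphs corresponds to the value $\kappa=0.46$ of [4], quoted in [1]. Our results concern the physical model and do not change that value.

The relaxations of throughput and weighted link selection for the physical model in [5]–[7] lose logarithmic factors in the number of links or the diversity of their parameters. Halldórsson and Mitra [8] gave a linear program with a constant gap for unweighted link selection under monotone sublinear powers. For the weighted problem, which governs throughput, they obtained a constant for linear power and noted that their approach gives only a polylogarithmic factor for a common power.

The closest work on graph representations is that of Halldórsson and Tonoyan [9], [10]. With power control and length diversity $\Delta$, they proved that conflict graphs defined by pairwise rules capture the physical model within $\Theta(\log^*\Delta)$. With varying rates, the factor is doubly logarithmic. Their lower bounds concern graphs with one vertex per link. We obtain constant factors for given powers, under the restrictions in C1 and C2, by using the copies introduced in [1]. We know of no earlier bound on $\kappa$ for these cases that is independent of the network.

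Several of our tools are standard. We use affectance [11], and random sampling followed by deletion as in [8]. Reading a schedule from heights in cliques, and an independent set from a chain cover, follows Mirsky and Dilworth [12], [13]. Our charging of chains to selected links is in the spirit of the local-ratio method [14].

## III. PROBLEM FORMULATION AND RESULTS

### A. Assumptions and the Model

The nodes are points of a metric space with distance $d$, and $\mathcal L$ is a finite set of links. Link $l$ has a sender $l_o$, a receiver $l_d\ne l_o$, a power $P_l>0$, an SINR threshold $\beta_l\ge1$ and a positive data-rate. Several links may join the same nodes, to represent different powers and modulations.

The gain over distance $s$ is $(s/d_0)^{-\eta}$ with $\eta>0$, and is infinite at $s=0$. The noise power is $N_0\ge0$. Every link succeeds when it transmits alone, so its interference margin

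$$\mu_l=\frac{P_l}{\beta_l}\left(\frac{d(l_o,l_d)}{d_0}\right)^{-\eta}-N_0$$

is nonnegative. A zero margin can be replaced by a sufficiently small positive one without changing any conflict, so we assume $\mu_l>0$.

Put $a_l=P_l^{1/\eta}$ and $b_l=d_0\mu_l^{-1/\eta}$. The *affectance* of $m$ on $l$ is

$$I(m,l)=\left(\frac{a_mb_l}{d(m_o,l_d)}\right)^{\eta}.$$

Since $\beta_l\ge1$, we have

$$d(l_o,l_d)\le a_lb_l.\tag{2}$$

A set $S$ of links is *feasible* if $\sum_{m\in S\setminus\{l\}}I(m,l)\le1$ for every $l\in S$. A *schedule* is a probability distribution on feasible sets. The *airtime* of a link is the probability that it is active.

A *blocking set* of $l$ is an inclusion-minimal subset of $\mathcal L\setminus\{l\}$ whose total affectance on $l$ exceeds 1. We use two parameters:

- $r$ is the largest size of a blocking set, or 1 if there is none.
- $q$ is the least number of intervals $[P/2,P]$ that cover all the powers.

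Thus $q$ is at most the number of power levels, and at most $1+\log_2(P_{\max}/P_{\min})$.

### B. The Extended Conflict Graph

Following [1], a *copy* $v$ of link $l$ is a choice of one member from each blocking set of $l$. The copy *excludes* the chosen links. It *tolerates* the remaining links other than $l$, which form a set $T(v)$. Since $T(v)$ contains no blocking set of $l$,

$$\sum_{m\in T(v)}I(m,l)\le1.\tag{3}$$

The vertices of $G$ are the copies. Two copies are adjacent if they belong to the same link, or if one excludes the link of the other. If $r=1$, each link has one copy and $G$ is the ordinary conflict graph.

A vector $x\ge0$ on the copies is *clique-feasible* if its sum over every clique of $G$ is at most 1. We write $\bar x_l$ for its sum over the copies of $l$.

A routing $\phi$ splits each flow among routes made of copies. When all flows have unit rate, each copy needs a certain airtime. Let $\omega(\phi)$ be the largest total of these airtimes over a clique, and let $\omega^*=\min_\phi\omega(\phi)$. Let $\lambda^*(\phi)$ be the largest common flow rate that a schedule supports under $\phi$, each copy being read as its link. Then $\lambda^*=\max_\phi\lambda^*(\phi)$.

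The factor in [1] is a number $\kappa$ such that, for every clique-feasible $x$, the vector $\kappa x$ is a mixture of independent sets of $G$. The best such number is the reciprocal of the imperfection ratio of $G$.

*Proposition 3.1:* Every finite graph is an induced subgraph of $G$ for some network on a line with a common power and threshold. Hence the imperfection ratio of $G$ is unbounded over such networks.

*Proof:* See Section VI-A. □

### C. Tightness of the Clique Bound

*Theorem 3.1:* Define $\kappa$ in either of the following ways.

(a) If the nodes lie in the Euclidean plane and $\eta>2$, let $\kappa=\kappa_0(\eta)/q$, for a suitable constant $\kappa_0(\eta)>0$.

(b) In any metric space, let $\kappa=2^{-17\eta}/(24r)$.

Then for every clique-feasible $x$ there is a schedule that gives every link $l$ an airtime of at least $\kappa\bar x_l$.

*Proof:* See Sections VI-B to VI-D. □

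*Remark:* The theorem is consistent with Proposition 3.1 because it serves links rather than copies. Our schedules may let a link transmit together with links that its loaded copies exclude. □

*Corollary 3.1:* The bounds (1) hold with $\kappa$ as in Theorem 3.1. Moreover, any routing $\hat\phi$ that minimizes $\omega(\phi)$ satisfies $\lambda^*(\hat\phi)\ge\kappa\lambda^*$.

*Proof:* The upper bound $\lambda^*\le1/\omega^*$ is that of [1, Propositions 3.5 and 3.7]. The airtimes needed under $\hat\phi$, divided by $\omega^*$, are clique-feasible. Theorem 3.1 gives $\lambda^*(\hat\phi)\ge\kappa/\omega^*\ge\kappa\lambda^*$. □

*Corollary 3.2:* If all blocking sets are singletons, the conflict graph has imperfection ratio at most $24\cdot2^{17\eta}$, whatever the powers and the metric.

*Proof:* Apply Theorem 3.1(b) with $r=1$. The feasible sets are then the independent sets of $G$. □

## IV. PRACTICAL ISSUES

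Radios with a fixed menu of powers have bounded $q$, however many modulations they offer. For planar deployments with $\eta>2$, choosing routes by clique load alone therefore costs a factor that does not grow with the network.

Our constants are small and have not been optimized, so this is a statement about scaling. The graph $G$ can be exponentially large, and we do not claim an efficient way to compute $\omega^*$. Some assumption on the gains is necessary, since arbitrary gains realize every conflict graph with $q=r=1$.

## V. CONCLUSION

In the plane with $\eta>2$, the clique bound of [1] is within a factor $O(\min\{q,r\})$ of the max-min throughput. The factor $O(r)$ holds in every metric space. The implied constants depend only on $\eta$. We have not obtained a constant when $q$ and $r$ are both unbounded, and we know of no network that rules one out.

## VII. PROOFS

### A. Proof of Proposition 3.1

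Let $F$ have $n$ vertices. Take $N_0=0$, threshold 2 and a common power. For $1\le i\le2n+2$, let link $i$ run from the point $(E+1)M^i$ to the point $EM^i$, where $2E^{-\eta}=1/(n+\frac12)$.

As $M\to\infty$, $I(i,j)$ tends to $1/(n+\frac12)$ for $i<j$ and to 0 for $i>j$. For large $M$, the blocking sets of $j$ are therefore exactly the $(n+1)$-subsets of $\{1,\dots,j-1\}$.

Let $j\ge n+3$ and let $T\subseteq\{1,\dots,j-1\}$ have at most $n$ members. Some copy of $j$ excludes exactly the shorter links outside $T$. To obtain it, choose each such link $i$ from the cyclic interval of length $n+1$ in $\{1,\dots,j-1\}$ that starts at $i$. These intervals are distinct. From every other blocking set, choose any member outside $T$.

Identify the vertices of $F$ with the last $n$ links. For each, take $T$ to be its earlier non-neighbors in $F$. The resulting copies induce $F$.

Finally, there are triangle-free graphs with independence number $o(n)$ [15]. Giving each vertex load $1/2$ shows that their imperfection ratios are unbounded. □

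### B. Cliques from Weak Conflicts

*Lemma 6.1:* Let $0<\delta\le1$, and let $Q$ be a set of links such that $\max\{I(l,m),I(m,l)\}\ge\delta$ for all distinct $l,m\in Q$. There is a random clique of $G$, made of copies of links in $Q$, that contains each such copy with probability at least $\delta/4$. Consequently $\sum_{l\in Q}\bar x_l\le4/\delta$ for every clique-feasible $x$.

*Proof:* Mark the links of $Q$ independently with probability $\delta/2$. Retain a copy $v$ of a marked link $l$ if no marked $m\in T(v)$ has $I(m,l)\ge\delta$.

By (3), at most $1/\delta$ links of $T(v)$ have $I(m,l)\ge\delta$. So $v$ is retained with probability at least $\delta/4$. If copies of distinct links $l$ and $m$ are retained and $I(m,l)\ge\delta$, the copy of $l$ excludes $m$. Hence the retained copies form a clique. Taking expectations gives the last assertion. □

### C. Proof of Theorem 3.1(a)

Split the links into $q$ power classes and give each class a fraction $1/q$ of the time. It then suffices to treat one class, with powers in $[P/2,P]$. Put $\rho_l=P^{1/\eta}b_l$. Then $d(l_o,l_d)\le\rho_l$, and

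$$\frac12\left(\frac{\rho_l}{d(m_o,l_d)}\right)^{\eta}\le I(m,l)\le\left(\frac{\rho_l}{d(m_o,l_d)}\right)^{\eta}.\tag{4}$$

*Cells:* For each link $l$, let $R$ be the power of 2 with $R/2<\rho_l\le R$. Assign $l$ to the square of the grid of side $R$ that contains $l_o$. Call the squares that receive links *cells*. For a cell $u$ with side $R_u$ and center $z_u$, put

$$g_u(z)=(1+|z-z_u|/R_u)^{-\eta},\qquad g_u(w)=g_u(z_w).$$

Senders of links in $u$ lie within $R_u$ of $z_u$, and receivers lie within $2R_u$. Let $\tau=2\cdot6^\eta$. By (4),

$$I(m,l)\ge g_u(w)/\tau\qquad\text{if } l\in u,\ m\in w,\ R_w\le R_u.\tag{5}$$

*Lemma 6.2:* There is a constant $C=C(\eta)$ with the following properties.

1) If the points of a set $Z$ are at least $\sigma$ apart, then $\sum_{z'\in Z}(1+|z-z'|/\sigma)^{-\eta}\le C$ for every $z$.

2) For a cell $u$ and a power of two $\rho<R_u$, put

$$\varepsilon_\rho=\sup_z\sum_{w:R_w=\rho}g_w(z)\left|\frac{g_u(w)}{g_u(z)}-1\right|.$$

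Then $\sum_{\rho<R_u}\varepsilon_\rho\le C$.

*Proof:* Comparing the sum with an integral over disjoint disks of radius $\sigma/2$ gives, for $\gamma>2$ and $R\ge\sigma$,

$$\sum_{z'\in Z}(1+|z-z'|/R)^{-\gamma}=O_\gamma\big((R/\sigma)^2\big).\tag{6}$$

This proves 1).

For 2), put $R=R_u$ and $\nu=\min\{1,(\eta-2)/2\}$. Write $\xi=|z-z_w|$, $Y=R+|z-z_u|$ and $Y'=R+|z_w-z_u|$. The ratio $g_u(w)/g_u(z)$ equals $(Y/Y')^\eta$, and $|Y-Y'|\le\xi$.

If $\xi\le Y/2$, the ratio differs from 1 by $O(\xi/Y)$, which is $O((\xi/R)^\nu)$. If $\xi>Y/2$, then $1\le(2\xi/R)^\nu$, and

$$g_w(z)(Y/Y')^\eta\le(2\rho/Y')^\eta=(2\rho/R)^\eta g_u(w).$$

In both cases, the term of $w$ is at most a constant times

$$(\rho/R)^\nu(1+\xi/\rho)^{-(\eta-\nu)}+(\rho/R)^\eta g_u(w).$$

Since $\eta-\nu>2$, (6) gives $\varepsilon_\rho=O((\rho/R)^\nu+(\rho/R)^{\eta-2})$. These bounds form convergent geometric series. □

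By (5) and Lemma 6.1, we may choose in each cell $u$ a random clique $V_u$ that contains each copy of each link of $u$ with probability at least $1/(4\tau)$. Condition on these cliques, and put $W=6C+4\tau$.

*Towers:* We stack the cells into towers in rounds, one round for each side length, in increasing order. Each cell $u$ receives a set $V'_u\subseteq V_u$ of *accepted* copies and a time interval $[s_u,h_u)$ of length $\sum_{v\in V'_u}x_v$.

Before any round up to its own, a cell $u$ has a *ledger* of the cells already placed. A cell $w$ at the top of its tower has weight $g_u(w)$. A cell $w$ covered directly by $w'$ has weight $\max\{0,g_u(w)-g_u(w')\}$.

Rank the placed cells by decreasing $h_w$, breaking ties by decreasing side and then by a fixed order. Lay them out from 0 as consecutive segments whose lengths are their weights.

In its own round, $u$ independently draws a uniform point of $[0,W)$. It *aims* at the cell whose segment contains that point, or at the ground if there is none. It thus aims at any given $w$ with conditional probability at most $g_u(w)/W$. There are three outcomes.

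- If $u$ aims at the ground, it starts a tower, with $s_u=0$ and $V'_u=V_u$.
- If $u$ aims at a top cell $w$, and no other cell of the round aims at $w$, it is placed on $w$ with $s_u=h_w$. It accepts those copies in $V_u$ that tolerate no link of any cell below it in the tower.
- Otherwise it starts a tower, with $V'_u=\emptyset$ and $s_u=h_u=0$.

The accepted copies of a tower form a clique, so $h_u\le1$ for all $u$.

*Lemma 6.3:* For every $t\in[s_u,h_u)$, the sum of $g_u(w)$ over cells $w$ with $R_w<R_u$ and $t\in[s_w,h_w)$ is at most $W$.

*Proof:* Consider the ledger that $u$ uses in its own round. Each tower contains at most one such $w$. By telescoping, the weights of $w$ and the cells above it total at least $g_u(w)$. All these cells have height greater than $t\ge s_u$. Their segments therefore lie before the point drawn by $u$, which is less than $W$. □

*Lemma 6.4:* Each $v\in V_u$ is accepted with probability at least $1/2$.

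*Proof:* There are three ways in which $v$ can be rejected.

*The cell $u$ aims at a covered cell.* When $w'$ covers $w$, the weight of $w$ falls by at most $g_u(w')$, and $w'$ ranks ahead of $w$. Hence the starting point of each existing segment never moves left. A covered cell whose final segment starts before $W$ therefore also started before $W$ just before the round in which it was covered.

Consider the round of side $\rho$, and condition on the past. The cells whose segments start before $W$ have total weight at most $W+1\le2W$. A top cell $w$ is covered by $w'$ with probability at most $g_{w'}(w)/W$. The expected weight that $w$ retains as a covered cell is thus at most $g_u(w)\varepsilon_\rho/W$. Summing over these cells gives at most $2\varepsilon_\rho$, and summing over rounds gives at most $2C$. So $u$ aims at a covered cell with probability at most $2C/W$.

*Another cell of the round aims at the same cell as $u$.* By independence and Lemma 6.2(1), this has probability at most $C/W$.

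*The tower contains a link that $v$ tolerates.* Let $\mathcal T$ be the set of smaller cells containing a link of $T(v)$. By (3) and (5), $\sum_{w\in\mathcal T}g_u(w)\le\tau$.

Let $\hat w$ denote the current top of the tower of $w$. Just after $w$ is placed, $\hat w=w$. A later round of side $\rho$ multiplies $g_u(\hat w)$ by at most $1+\varepsilon_\rho/W$ in conditional expectation. At the start of the round of $u$, therefore,

$$\mathbb E\,g_u(\hat w)\le e^{C/W}g_u(w)\le2g_u(w).$$

So $u$ aims at $\hat w$ for some $w\in\mathcal T$ with probability at most $2\tau/W$.

The three probabilities total at most $(3C+2\tau)/W=1/2$. □

*The schedule:* Divide each $[s_u,h_u)$ among the accepted copies $v$, in pieces of length $x_v$. Draw a uniform time in $[0,1)$. A copy is *on* if its piece contains this time, and its cell is then also said to be on. Each cell has at most one copy on. Over all the random choices, link $l$ has a copy on with probability at least $\bar x_l/(8\tau)$.

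Fix $J\ge7$ with $(2/J)^\eta+C(4/J)^\eta\le1$, and put

$$\theta=(1+J)^{-\eta},\qquad p=\frac{\theta}{2(W+C)}.$$

Sample the cells that are on independently with probability $p$. Keep a sampled cell $u$ if $\sum g_u(w)\le\theta$, where the sum is over the other sampled cells $w$ with $R_w\le R_u$. By Lemma 6.3, Lemma 6.2(1) and Markov's inequality, each cell that is on is kept with probability at least $p/2$. In each kept cell, activate the link whose copy is on.

It remains to check feasibility. Any two kept cells satisfy $|z_u-z_w|\ge J\max\{R_u,R_w\}$. Let $l\in u$ and $m\in w$ be distinct active links.

If $R_w\le R_u$, then $d(m_o,l_d)\ge(|z_u-z_w|+R_u)/2$. By (4), $I(m,l)\le2^\eta g_u(w)$. These links contribute at most $2^\eta\theta\le(2/J)^\eta$ in total.

If $R_w>R_u$, then $d(m_o,l_d)\ge|z_u-z_w|/2$. Hence

$$I(m,l)\le(4/J)^\eta\left(1+\frac{|z_u-z_w|}{JR_u}\right)^{-\eta}.$$

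The centers of these cells are at least $JR_u$ apart, so they contribute at most $C(4/J)^\eta$ by Lemma 6.2(1).

The active set is therefore feasible, and we may take $\kappa_0=p/(16\tau)$. □

### D. Proof of Theorem 3.1(b)

*Lemma 6.5:* Suppose that the numbers $a_l,b_l$ are integer powers of 32 satisfying (2), and that each link has a positive integer weight $y_l$. There are $N$ sets of links, called *chains*, and a set $S$ of links such that:

1) each link $l$ belongs to exactly $y_l$ chains;

2) any two links of a chain can be named $l,m$ so that $d(l_o,m_d)\le72a_lb_m$;

3) $d(m_o,l_d)>a_mb_l$ for all distinct $l,m\in S$;

4) $N\le6\sum_{l\in S}y_l$.

*Proof:* Call $a_l$ the *level* of $l$ and $b_l$ its *row*. Order the links by increasing row, then by increasing level, with ties broken in a fixed way.

*First pass.* Each chain has a sequence of distinguished members, its *spine*. An occurrence of a link on a spine is an *entry*, and it inherits the endpoints, level and row of that link. The latest entry of a chain is its *head*. For an entry $e$, let $e^+$ be the preceding entry of its spine and let $A(e)$ be the level of $e^+$. Put $A(e)=\infty$ if $e$ is the first entry.

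Process the links in order. A chain is *eligible* for $l$ if one of the following holds.

- E1. Its head $k$ has $a_k\le a_l$ and $d(k_o,l_d)\le20a_kb_l$.
- E2. It has an entry $e$ with $a_e\le a_l$ and $d(l_o,e_d)\le20a_lb_e$, such that either $a_l<A(e)$ or $d(e^+_o,l_d)\le20A(e)b_l$.

Put $l$ into $y_l$ distinct chains, in the following order of preference.

1. Add it to eligible chains, off the spine.
2. Make it the new head of ineligible chains whose head $k$ has $d(k_o,l_d)\le10a_kb_l$. Prefer smaller $a_k$, and for equal $a_k$ prefer smaller $d(k_o,l_d)$.
3. Start new chains with head $l$.

Under the second option, failure of E1 gives $a_k>a_l$, and hence $b_k<b_l$. So levels strictly decrease and rows strictly increase along each spine. In particular, the head of a chain eligible for $l$ has level at most $a_l$. We also note:

$$\text{a link that has an entry belongs to every chain that was eligible for it.}\tag{7}$$

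Assertion 1) is clear.

*Proof of 2).* Let the spine be $k_1,k_2,\dots$, and write $a_i,b_i$ for the level and row of $k_i$. Give each member $l$ an index $i$, a pair $(a'_l,b'_l)$ and a point $z_l$, as follows.

| How $l$ joined | $(a'_l,b'_l)$ | $z_l$ |
|---|---|---|
| as $k_i$ | $(a_i,b_i)$ | sender of $k_i$ |
| by E1, with head $k_i$ | $(a_i,b_l)$ | sender of $k_i$ |
| by E2, with $e=k_i$ and $a_l<A(e)$ | $(a_l,b_i)$ | receiver of $k_i$ |
| by E2, with $e=k_i$ and $a_l\ge A(e)$ | $(a_{i-1},b_i)$ | receiver of $k_i$ |

In every case $a'_l\le a_l$ and $b'_l\le b_l$. By (2) and the joining rules,

$$d(l_o,z_l)\le30a_lb'_l,\qquad d(l_d,z_l)\le30a'_lb_l.$$

Also $a_i\le a'_l\le a_{i-1}$ and $b_i\le b'_l\le b_{i+1}$, with missing bounds read as $\infty$, and either $a'_l=a_i$ or $b'_l=b_i$.

Any two members can therefore be named $l,m$ so that their indices satisfy $i\le j$, and $a'_l\ge a'_m$ and $b'_l\le b'_m$. Following the spine gives

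$$d(z_l,z_m)\le\sum_{h=i}^{j}a_hb_h+10\sum_{h=i}^{j-1}a_hb_{h+1}\le12a_ib_j.$$

Hence $d(l_o,m_d)\le(30+12+30)a_lb_m$.

*Second pass.* We maintain a set $X$ of entries, initially the final heads, and a set $S$, initially empty. An entry $p$ *threatens* an entry $e$ of row $b$ if

$$a_p\ge A(e)\quad\text{and}\quad d(p_o,e_d)\le(2a_p+A(e))\,b.$$

To *advance* $e$ is to replace it by $e^+$ in $X$. To *drop* $e$ is to remove it from $X$.

Take the rows $b$ in decreasing order and, within each row, all levels $a$ in decreasing order. Step $(b,a)$ has three phases.

1. Visit the links of row $b$ and level $a$ in reverse order. If the visited link $l$ has an entry in $X$, mark one such entry as *selected* and put $l$ in $S$. Then *close* every chain containing $l$, by removing its unselected entry, if any, from $X$.
2. Among the entries $e\in X$ of row $b$ with $A(e)=a$, let $L_1$ consist of those threatened by a level-$a$ entry of $X$, and let $L_0$ be the rest. If $|L_1|\ge2|L_0|$, advance $L_1$ and drop $L_0$. Otherwise drop $L_1$ and *keep* $L_0$.
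3. Advance every $e\in X$ of row $b$ with $A(e)<a$ that is threatened by a level-$a$ entry of $X$.

Whenever $e$ is advanced, record one of the level-$a$ entries responsible as the *parent* of $e^+$. Levels do not increase from parent to child.

Selected entries remain in $X$ forever, and each chain has at most one entry in $X$. At the start of row $b$, that entry is either a selected entry of a higher row, or the head of the chain at the end of row $b$ of the first pass.

The rules imply the following property of an entry $e$ of row $b$.

(P) If $e$ is eventually selected, it is not threatened by any $p$ that lies in $X$ just after phase 2 of step $(b,a_p)$. If $e$ is advanced in phase 2, the same holds for those $p$ with $a_p>A(e)$.

For $a_p>A(e)$, this follows from phase 3. For $a_p=A(e)$, a selected $e$ must have been kept, so phase 2 added nothing to $X$. Note that every $p$ in $X$ at the end of row $b$ was already there after phase 2 of step $(b,a_p)$.

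*Displacement along a line of descent.* If $u$ receives parent $p$ in row $b$, then

$$d(p_o,u_o)\le(2a_p+11a_u)b.\tag{8}$$

In step $(b,a)$, a line of descent makes at most one move in phase 2, of length at most $13ab$. It makes at most one move in phase 3, of length less than $2.4ab$. Between successive steps that it uses, the product $ab$ falls by a factor of at least 32. Thus, for a descendant $m$ of $u$:

- D1. If all moves occur in rows below $b$, then $d(u_o,m_o)<a_ub/2$.
- D2. If all moves occur in rows at most $b$, then $d(u_o,m_o)<16a_ub$.
- D3. If, in addition to the hypothesis of D2, $u$ was a head throughout row $b$ of the first pass, then $d(u_o,m_o)<9a_ub$.

Only D3 needs comment. Suppose that the first move advances an entry $f$ in phase 2 of row $b$. Then $a_f<A(f)=a_u$ and $d(u_o,f_d)\le3a_ub$. The chain of $u$ was ineligible for the link of $f$, and that link preferred $f^+$ to $u$. So $d(f^+_o,f_d)\le3a_ub$. The first move thus has length at most $6a_ub$, and $6+2.4+0.5<9$.

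*Claim.* Let $e$ be an entry of row $b$, and let $m\ne e$ lie in $X$ at or after the end of row $b$. Then $d(m_o,e_d)>a_mb$, provided that either $e$ is selected, or $e$ is advanced in phase 2 and $a_m>A(e)$.

We use induction on the rows, in decreasing order. Suppose that $d(m_o,e_d)\le a_mb$. Trace parents from $m$ back to an entry $m_0$ that lay in $X$ at the start of row $b$. Let $k$ be the last member of this line to have entered $X$ by the end of row $b$. It lies in $X$ at that time, and $d(k_o,e_d)<2a_kb$ by D1.

If $e$ was advanced in phase 2, then $a_k\ge a_m>A(e)$, contradicting (P). So let $e$ be selected, and let $l$ be its link. By (P), $a_k<A(e)$. By D2, every member $u$ of the line satisfies

$$d(u_o,e_d)<17a_ub.\tag{9}$$

*Case 1: $m_0=e$.* The next member is $u=f^+$, where $e$ threatened $f$ after being selected. Then $a_f<A(f)\le a_l$ and $b_f\le b$, so the link of $f$ precedes $l$. We have $d(l_o,f_d)\le3a_lb_f$. Together with (9), this makes the chain of $f$ eligible for $l$ by E2. By (7), that chain was closed when $e$ was selected, a contradiction.

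*Case 2: $a_{m_0}\ge A(e)$.* Let $u$ be the first member of level less than $A(e)$, and let $p$ be its parent. Since $a_k<A(e)$, the entry $u$ entered $X$ in phase 3 of step $(b,a_p)$. By (8) and (9),

$$d(p_o,e_d)\le(2a_p+28a_u)b\le(2a_p+A(e))b,$$

contradicting (P).

*Case 3: $u=m_0$ differs from $e$, and $a_u<A(e)$.* The entry $u$ either serves as a parent or survives row $b$. There are four possibilities.

- *The link of $u$ equals or precedes $l$, and $a_u\le a_l$.* If it precedes $l$, then $u$ was a head when $l$ was processed, and E1 holds by (9). In either case the chain of $u$ contains $l$. So $u$ is removed when $e$ is selected, before it can serve as a parent in row $b$. This is a contradiction.

- *The link of $u$ precedes $l$, and $a_u>a_l$.* Then $b_u<b$, and $u$ was a head throughout row $b$ of the first pass. By D3, $d(u_o,l_d)<10a_ub$. Its chain was ineligible for $l$ and $a_u<A(e)$, so $l$ would have extended that chain before creating $e$. This is a contradiction.

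- *The link of $u$ follows $l$, and $a_u\ge a_l$.* To serve as a parent or survive the row, $u$ must be selected, and this happens before $l$ is visited. By (9) and $a_u<A(e)$, the chain of $e$ was eligible for the link of $u$ by E2. By (7), selecting $u$ removed $e$, a contradiction.

- *The link of $u$ follows $l$, and $a_u<a_l$.* Then $b_u>b$, so $u$ is selected. By (2) and (9),
 $$d(e_o,u_d)\le a_lb+17a_ub+a_ub_u\le\tfrac{19}{32}a_lb_u.$$
 This contradicts the Claim for $u$, which holds by induction.

The Claim follows, and with it assertion 3).

*Proof of 4).* We first show that each chain is advanced in phase 2 at most once. Suppose that $e$, of row $b$, is so advanced, and that $u=e^+$ is later advanced because of an entry $m$. Then $a_m\ge32a_u$ and $b_u\le b/32$, so

$$d(m_o,e_d)\le3a_mb_u+a_ub_u+10a_ub<a_mb.$$

This contradicts the Claim. Consequently at most $N/2$ entries are dropped as members of sets $L_0$.

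Put $y(S)=\sum_{l\in S}y_l$. At most $y(S)$ chains are ever closed. A kept entry stays in $X$ until its chain is closed, which happens by the end of its row. So at most $y(S)$ entries are kept, and at most $2y(S)$ are dropped as members of sets $L_1$.

Every chain is eventually closed or has its entry dropped. Hence $N\le y(S)+2y(S)+N/2$, which gives 4). □

*Completion of the proof:* Let $y$ be any nonnegative integer weighting of the links, and omit the links of weight zero. Round $a_l$ and $r^{1/\eta}b_l$ up to powers of 32, and apply Lemma 6.5 to the rounded values.

By 3), all affectances within $S$ are less than $1/r$. Blocking sets have at most $r$ members, so $S$ contains no blocking set of any of its links. Thus $S$ is feasible.

By 2), each chain satisfies the hypothesis of Lemma 6.1 with $\delta=2^{-17\eta}/r$, since $72\cdot32^2<2^{17}$. By 1) and 4),

$$\sum_ly_l\bar x_l\le\frac{4N}{\delta}\le24\cdot2^{17\eta}\,r\,y(S).$$

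So for every such $y$, some feasible set has weight at least $\kappa\sum_ly_l\bar x_l$. By scaling and continuity, the same holds for all real $y\ge0$. Subsets of feasible sets are feasible, so the separation theorem places $\kappa\bar x$ in the convex hull of their incidence vectors. This gives the required schedule. □
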